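# BAYES FACTOR ESTIMATION IN BESOV SPACES: ERROR-SPECIFIC MINIMAX RATES AND THE LIMITS OF ADAPTATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider equispaced regression with independent errors having an unknown symmetric unimodal density. The loss is the squared $L^2$ distance, and the regression function lies in a ball of $B^r_{p,q}$, where $1\le p,q\le\infty$ and $1/p<r<s$ for a fixed integer $s$. We construct a multiresolution Bayes factor estimator that does not use the parameters of the ball and has risk $O(n^{-2r/(2r+1)})$, with no logarithmic factor and no moment condition. For error densities that are Lipschitz near the mode, we determine the minimax rate of each individual density, which can be polynomially faster. The same estimator attains this rate if the density is piecewise log-concave or log-convex, and with no such condition if $r\le1$. If $r>1$, no estimator attains it for all these densities. The estimator is also rate-minimax when the density has a power-type pole at zero. In that case there are dense, sparse and boundary regimes, and we find the exact order in each.

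*Key words and phrases:* Adaptation, Bayes factors, Besov spaces, Hellinger distance, irregular errors, nonparametric regression.

## 1. Introduction

Bayesian wavelet methods are usually studied in the model

$$Y_i=f(t_i)+Z_i,\qquad t_i=i/n,\quad i=1,\dots,n=2^J,\tag{1.1}$$

with independent and identically distributed errors $Z_i$. The Bayes factor rule of Vidakovic (1998) keeps an empirical wavelet coefficient when its Bayes factor exceeds the prior odds, and deletes it otherwise. Abramovich, Amato and Angelini (2004) analyzed this rule for normal errors.

Pensky and Sapatinas (2007) allowed unknown symmetric unimodal errors with four moments, and computed the Bayes factors from a working error density. Their Theorem 1 uses hyperparameters that depend on $r$ and $p$, and bounds the risk over a ball of $B^r_{p,q}$ by $n^{-2r/(2r+1)}$ when $p\ge2$. When $p<2$, their bound has an extra power of $\ln n$, or of $n$, according to the tails of the working density.

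Other methods remove some of these restrictions. For normal errors, Johnstone and Silverman (2005) and Zhang (2005) obtain the exact rate adaptively. For known smoothness and errors with enough moments, level-dependent thresholds attain it; see Delyon and Juditsky (1996) and Averkamp and Houdré (2005). The adaptive median method of Brown, Cai and Zhou (2008) needs only a fractional moment and a density that is positive and smooth near zero. It does not need symmetry, but it requires $(2r^2-r/3)/(2r+1)>1/p$, and its bound has a logarithmic factor when $p<2$.

All these results aim at the rate for normal errors, which need not be the best rate for the errors actually present. Jirak, Meister and Reiß (2014) obtain faster rates adaptively on Hölder classes, for one-sided errors with regular variation at the endpoint. The $\rho$-estimators of Baraud, Birgé and Sart (2017) and Baraud and Birgé (2018) also exploit irregular errors. They are assessed in Hellinger-type losses, which for uniform errors measure $L^1$ rather than $L^2$ distance. Young, Shah and Samworth (2026) adapt local polynomial estimators to the error distribution.

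For a single location parameter, Compton and Valiant (2025) attain the two-point testing rate up to logarithms for mixtures of symmetric log-concave densities, and show that this is impossible over all symmetric unimodal densities. Wang and Gao (2026) obtain instance-optimal location estimators in the log-concave case, and Compton and Schramm (2026) treat linear regression.

We improve Theorem 1 of Pensky and Sapatinas (2007) by replacing the normal benchmark with the minimax risk under the true error density. For symmetric unimodal densities and $1/p<r<s$, we prove the following.

1. One Bayes factor estimator has risk $O(n^{-2r/(2r+1)})$ for every such density, every symmetric unimodal working density and every $p\ge1$ (Theorem 1(i)).
2. If the density is Lipschitz near zero, its own minimax rate is determined by the Hellinger distance between its translates. The estimator attains this rate up to a constant if the working density is correct, or the true density is piecewise log-concave or log-convex, or $r\le1$ (Theorem 1(ii)).
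3. If the density is of order $|x|^{\alpha-1}$ near zero, with $0<\alpha<1$, the estimator is again rate-minimax. The rate changes form at $p(1+\alpha r)=2$ (Theorem 2).
4. Adaptation to all densities that are Lipschitz near zero is possible if and only if $r\le1$ (Theorem 3 and Corollary 1).

To our knowledge, statements 2–4 are new. Our Bayes factors are computed from residuals, not from empirical wavelet coefficients. Some such change is necessary: under four moments, no rule that keeps or deletes those coefficients can beat the normal rate (Proposition 1).

Several ingredients come from earlier work. The likelihood ratios in (2.1) are the tests of symmetry in Ramdas, Ruf, Larsson and Koolen (2020). Estimation by tests on a net goes back to Le Cam and to Birgé (1983). Jirak et al. (2014) control a polynomial through a fixed number of subintervals, as we do. Our prior odds resemble the thresholds of Abramovich, Benjamini, Donoho and Johnstone (2006), and our selection rule is of the type of Goldenshluger and Lepski (2011). Random staircase densities were used for lower bounds by Compton and Valiant (2025).

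Section 2 defines the estimator, Section 3 states the results, and Section 4 gives examples and limitations. All proofs are in the Appendix.

## 2. The Bayesian Model

Let $\mu$ be the density of $Z_1$. Fix an integer $s\ge2$ and a symmetric unimodal working density $\eta$. The estimator is refined through the decreasing sequence of *scales*

$$U=\{n8^{-i}:i=0,1,\dots\}\cap[n^{-s},n].$$

At scale $u$ it tries to locate $f$ to within a fixed multiple of $u$ on most of $[0,1]$.

Let $\mathcal X$ be the finite set of sequences $\chi=(\chi_k)_{k\ge0}$ that take values in $\{0,2^{-1},\dots,2^{-J}\}$ and are constant for $k\ge n^2$. At scale $u$ we identify a sequence with the odd function $\chi(x)=\operatorname{sign}(x)\chi_{\lfloor |x|/u\rfloor}$, and call it a *score*.

If $\mu$ is symmetric, then $(1+\chi)\mu$ is a density tilted to the right. Given independent residuals $X_i$, the Bayes factor of $(1+\chi)\mu$ against $\mu$ is

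$$\prod_i\{1+\chi(X_i)\},\tag{2.1}$$

whatever prior is placed on $\mu$.

Each symmetric unimodal density $\mu$ has a natural score at scale $u$. Put

$$\mu_k=\int_{ku}^{(k+1)u}\mu,\qquad w_k=1-\frac{\mu_k}{\mu_{k-1}},\qquad G(u)=\sum_{k\ge1}\mu_{k-1}w_k^2,\tag{2.2}$$

with $w_k=0$ if $\mu_{k-1}=0$. Let $a_k$ be the largest power of two not exceeding $w_k/8$, with $a_k=0$ if $w_k=0$. Define

$$\chi^{\mu,u}_0=0,\qquad \chi^{\mu,u}_k=a_k\,\mathbf 1\{a_k\sqrt{\mu_0\mu_{k-1}}\ge G(u)/64\},\quad k\ge1.\tag{2.3}$$

The prior weights on $\mathcal X$ are $\Pi_u=(\Pi^{(1)}+\Pi^{(2)}+\Pi^{(3)})/3$. The first two components are

$$\Pi^{(1)}(\chi)=n^{-4D(\chi)-2},\qquad \Pi^{(2)}(\chi)=\frac{e^{-2/\chi_*}}{J}\prod_{k:\chi_k\ne0}\frac{u}{\chi_k(1+ku)^2}.\tag{2.4}$$

Here $D(\chi)=\#\{k\ge1:\chi_k\neq\chi_{k-1}\}$, and $\chi_*$ is the smallest nonzero entry of $\chi$. We set $\Pi^{(2)}(\chi)=0$ unless $\chi_0=0$ and $\chi$ has finite nonempty support. The component $\Pi^{(3)}$ is the unit mass at $\chi^{\eta,u}$ if that score lies in $\mathcal X$, and is zero otherwise.

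Each component has total mass at most one. For $\Pi^{(1)}$, at most $n^{3D+1}$ scores have $D$ jumps. For $\Pi^{(2)}$, the products belonging to one of the $J$ possible values of $\chi_*$ sum to at most

$$\prod_{k\ge1}\Big(1+\frac{2u}{\chi_*(1+ku)^2}\Big)\le e^{2/\chi_*}.$$

The *cost* of a score is $\ell_u(\chi)=\ln\{n^{2s+4}/\Pi_u(\chi)\}$.

Let $K$ be the least power of two with $K\ge4s^2$, and let $n\ge K$. The *blocks* of level $j$, for $0\le j\le\log_2(n/K)$, are the intervals $I=(l2^{-j},(l+1)2^{-j}]\subset(0,1]$. Each block is cut into $K$ equal half-open *cells*, so that a cell contains $n2^{-j}/K$ design points. Write $\|\cdot\|_I$ for the supremum norm on $I$.

All polynomials below have degree less than $s$. Let $\mathcal L_u(I)$ be the lattice of polynomials $\sum_{i<s}c_i(2^jt-l)^i$ with $c_i\in(u/2s)\mathbb Z$. Every polynomial is within $u/4$ of this lattice. Fix $T\ge2K$, depending only on $s$, such that every $\|\cdot\|_I$-ball of radius $16^{s+1}u$ contains at most $T$ lattice points.

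The hyperparameter is a triple $\tau=(j,m,\chi)$, where $j$ is a level, $m\in\{1,\dots,2^j\}$ and $\chi\in\mathcal X$. Its prior odds are

$$\beta_\tau=\frac{eT2^j}{m}\exp\Big(\frac{\ell_u(\chi)}m\Big).\tag{2.5}$$

A polynomial $P$ is *accepted* on $I$ if, for both signs and every cell $Q$ of $I$,

$$\zeta_Q^\pm(P)=\prod_{t_i\in Q}\Big\{1+\chi\Big(\frac{3u}2\pm(Y_i-P(t_i))\Big)\Big\}>\beta_\tau.\tag{2.6}$$

These two Bayes factors weigh the evidence that $f>P-3u/2$ and that $f<P+3u/2$ on the cell.

Start from $g_{8n}=0$, and suppose that $g_{8u}$ has been constructed. A *candidate* on $I$ is a $P\in\mathcal L_u(I)$ such that $|P-g_{8u}|\le97u$ on at least half of $I$. On each block of level $j$, let $g_\tau$ be an accepted candidate if there is one, and let $g_\tau=g_{8u}$ otherwise. All ties are broken by a fixed ordering. Put

$$V_\tau=2^{-j}\big(m-1+\#\{\text{blocks with no accepted candidate}\}\big),$$

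and let $D_a(g,g')$ be the Lebesgue measure of $\{|g-g'|>a\}$. Set $g_u=g_{\hat\tau}$, where $\hat\tau$ minimizes

$$\operatorname{crit}(\tau)=2V_\tau+\max_{\tau':\,j'\ge j}\{D_{8u}(g_\tau,g_{\tau'})-V_{\tau'}\}.\tag{2.7}$$

The Bayes factor estimator is

$$\hat f=\sum_{u\in U}(g_u-g_{8u})\,\mathbf 1\{|g_u-g_{8u}|\le108u\}.\tag{2.8}$$

It depends only on the data, $s$ and $\eta$.

## 3. Optimality in Besov Spaces

### 3.1. The minimax risk for a given error density

Throughout, $1\le p,q\le\infty$, $1/p<r<s$ and $A>0$, and we write $r'=r-1/p$. Let $\theta_k$ and $\theta_{jk}$ be the scaling and wavelet coefficients of $f$ in the basis of (A0) below. The ball $B^r_{p,q}(A)$ consists of the continuous functions with

$$\|(\theta_k)\|_p+\big\|\big(2^{j(r'+1/2)}\|\theta_{j\cdot}\|_p\big)_{j\ge L}\big\|_q\le A.$$

Define

$$R_n(\tilde f,\mu)=\sup_{f\in B^r_{p,q}(A)}E\|\tilde f-f\|_2^2,\qquad R_n^*(\mu)=\inf_{\tilde f}R_n(\tilde f,\mu).$$

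The infimum is over all estimators, including those that use $\mu$ and the parameters of the ball. Let

$$h(t)=\int\big(\sqrt{\mu(x+t)}-\sqrt{\mu(x)}\big)^2dx,$$

and let $\delta_n$ be the solution of

$$n\,h(\delta_n)=\delta_n^{-1/r}.\tag{3.1}$$

### 3.2. Assumptions

Conditions (A0) and (A1) are assumed throughout. The others are used only where stated.

**(A0)** The system $\{\phi_{Lk},\psi_{jk}:j\ge L\}$ is a boundary-corrected orthonormal wavelet basis of $L^2[0,1]$, with compact supports, $s$ continuous derivatives and $2^j$ wavelets at level $j$. See Cohen, Daubechies and Vial (1993).

**(A1)** The density $\mu$ is even and nonincreasing on $(0,\infty)$.

**(A2)** The density $\mu$ is bounded, and there are $c,t_0>0$ such that $h(\lambda t)\ge c\lambda h(t)$ whenever $\lambda\ge1$ and $0<\lambda t\le t_0$.

**(A3)** After finitely many points are removed, $(0,\infty)$ is a union of intervals on each of which either $\mu=0$, or $\mu>0$ and $\ln\mu$ is concave or convex.

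**(A4)** For some $0<\alpha<1$, $\mu(x)\asymp|x|^{\alpha-1}$ as $x\to0$.

The next lemma shows that (3.1) has a unique solution, and that (A2) permits arbitrary jumps away from the mode.

**Lemma 1.** *The function $h$ is continuous and nondecreasing on $[0,\infty)$, and $h(t)\ge ct^2$ on $[0,1]$ for some $c>0$. If $\mu$ is Lipschitz in a neighborhood of zero, then* (A2) *holds.*

### 3.3. Optimality of the Bayes factor estimator

**Theorem 1.** *Let $\hat f$ be given by* (2.8), *with any symmetric unimodal working density $\eta$.*

(i) *For every $\mu$ satisfying* (A1), *$R_n(\hat f,\mu)=O(n^{-2r/(2r+1)})$.*

(ii) *If* (A2) *holds, then $R_n^*(\mu)\asymp\delta_n^2$. Moreover,*

$$R_n(\hat f,\mu)\asymp R_n^*(\mu)$$

*in each of the following cases:* (a) *$\eta=\mu$;* (b) (A3) *holds;* (c) *$r\le1$.*

For unbounded densities, spatial inhomogeneity can change the rate itself.

**Theorem 2.** *Under* (A4), *for every symmetric unimodal $\eta$,*

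$$R_n(\hat f,\mu)\asymp R_n^*(\mu)\asymp
\begin{cases}
n^{-2r/(1+\alpha r)},&p(1+\alpha r)>2,\\[2pt]
(\ln n/n)^{2r/(1+\alpha r)}(\ln n)^{(1-p/q)_+},&p(1+\alpha r)=2,\\[2pt]
(\ln n/n)^{(2r'+1)/(1+\alpha r')},&p(1+\alpha r)<2.
\end{cases}$$

With normal errors and $r>1/p$, a sparse regime appears only for losses stronger than $L^2$; see Donoho, Johnstone, Kerkyacharian and Picard (1995). Here it is caused by the errors.

The faster rates in Theorems 1 and 2 are out of reach for the termwise Bayes factor rule, whatever its prior and working density.

**Proposition 1.** *Let $EZ_1^4<\infty$, and let $(d_{jk})$ be the coefficients of an orthogonal discrete wavelet transform of $n^{-1/2}(Y_1,\dots,Y_n)$. If the wavelet coefficients of $\tilde f$ satisfy $\tilde\theta_{jk}\in\{0,d_{jk}\}$ for $L\le j<J$, then $R_n(\tilde f,\mu)\ge cn^{-2r/(2r+1)}$ for some $c>0$ and all large $n$.*

### 3.4. The limits of adaptation

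Let $\mathcal M$ be the class of densities that satisfy (A1) and are Lipschitz near zero. The restriction $r\le1$ in Theorem 1(ii)(c) cannot be relaxed.

**Theorem 3.** *Let $r>1$ and*

$$0<\kappa<\frac{2r(r-1)}{3(r+1)(2r+1)}.$$

*For every sequence of estimators $\tilde f_n$, which may depend on $r,p,q$ and $A$, there is a fixed $\mu\in\mathcal M$ with exponential tails such that*

$$\limsup_{n\to\infty}\ n^{-\kappa}\,\frac{R_n(\tilde f_n,\mu)}{R_n^*(\mu)}=\infty.$$

Lemma 1 and Theorems 1 and 3 give the following.

**Corollary 1.** *There is a sequence of estimators with $R_n(\tilde f_n,\mu)=O(R_n^*(\mu))$ for every $\mu\in\mathcal M$ if and only if $r\le1$. In that case* (2.8) *is such a sequence.*

## 4. Discussion and Concluding Remarks

Table 1 applies Theorem 1(ii)(b) to some familiar densities. The orders of $h$ follow by direct integration (see also Ibragimov and Has'minskii (1981)), and they imply (A2) in each case. A single estimator attains all the listed rates, for all $p\ge1$ and $1/p<r<s$.

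**Table 1.** Minimax rates attained by (2.8).

| Error density, up to normalization | Order of $h(t)$ | Order of the risk |
|---|---|---|
| Normal, double-exponential, Student-$t$ (including Cauchy) | $t^2$ | $n^{-2r/(2r+1)}$ |
| Triangular, or $\exp(-\lvert x\rvert^{1/2})$ | $t^2\ln(1/t)$ | $(n\ln n)^{-2r/(2r+1)}$ |
| $\exp(-\lvert x\rvert^\beta)$, $0<\beta<1/2$ | $t^{1+2\beta}$ | $n^{-2r/(1+(1+2\beta)r)}$ |
| $(1-x^2)_+^a$, $0<a<1$ | $t^{1+a}$ | $n^{-2r/(1+(1+a)r)}$ |
| Uniform, or a centered uniform–normal mixture | $t$ | $n^{-2r/(r+1)}$ |

All the densities in the last four rows have finite fourth moments, so they belong to the class considered by Pensky and Sapatinas (2007). By Proposition 1, termwise Bayes factor rules are not rate-minimax for any of them, even when $p\ge2$.

The results concern rates for a fixed error density, and the constants may depend on that density. The estimator requires a finite but very large search, and we do not give a fast algorithm. We also do not determine whether the exponent in Theorem 3 is the exact price of adaptation when $r>1$.

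## Appendix. Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $u$, $j$ or $f$. Unless stated otherwise, they may depend on $\mu$, the basis and the ball. We write $Z$ for $Z_1$, and take $n$ sufficiently large.

### A.1. An oracle inequality

We use the inequalities of Markov and Remez (Borwein and Erdélyi (1995)). For a polynomial $P$ of degree less than $s$, an interval $I$ and a set $S\subset I$ of positive measure, they give

$$\|P'\|_I\le\frac{2(s-1)^2}{|I|}\|P\|_I,\qquad \|P\|_I\le\Big(\frac{4|I|}{|S|}\Big)^{s-1}\sup_S|P|.\tag{A.1}$$

Let $P_I$ be a best uniform polynomial approximation to $f$ on $I$, and let $e_I=\|f-P_I\|_I$. Call $I$ *smooth* at scale $u$ if $e_I\le u/4$. Let $b_j(u)$ be the total length of the blocks of level $j$ that are not smooth. It is nonincreasing in $j$.

The *gain* of a score is

$$\gamma_u(\chi)=\inf_{u\le v\le2u}E\{\chi(Z+v)-2\chi^2(Z+v)\},$$

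which is at most $1/8$. Call $\tau=(j,m,\chi)$ *informative* if

$$n2^{-j}\gamma_u(\chi)\ge2K\ln\beta_\tau.\tag{A.2}$$

Let $\epsilon_u^*$ be the minimum of $1$ and of the numbers $(m-1)2^{-j}+b_j(u)$ over all informative triples.

**Lemma 2.** *If $f$ is continuous and $\|f\|_\infty\le n$, then*

$$E\|\hat f-f\|_2^2\le C\sum_{u\in U}u^2\epsilon_u^*+Cn^{-2s},$$

*where $C$ depends only on $s$.*

**Proof of Lemma 2.** *Errors of the tests.* By (A1), for $v\le0$,

$$E\chi(Z+v)=\int_0^\infty\chi(x)\{\mu(x-v)-\mu(x+v)\}dx\le0.\tag{A.3}$$

Fix $u$, $\tau$ and a smooth block $I$. Suppose that $\|P-f\|_I>4u$, so that $\|P-P_I\|_I>15u/4$. By (A.1) and the choice of $K$, there is a cell $Q$ on which $P-P_I$ has constant sign and modulus at least $15u/8$. On $Q$, the difference $P-f$ has that sign and modulus greater than $3u/2$. By (A.3) and symmetry, one of $\zeta_Q^\pm(P)$ has mean at most one. Hence $P$ is accepted with probability at most $1/\beta_\tau$.

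Call a smooth block *false* if some $P\in\mathcal L_u(I)$ with $\|P-P_I\|_I\le16^{s+1}u$ and $\|P-f\|_I>4u$ is accepted. This has probability at most $T/\beta_\tau$.

On each smooth block, fix $P_I^\circ\in\mathcal L_u(I)$ with $\|P_I^\circ-f\|_I\le u/2$. Call the block *missed* if $P_I^\circ$ is not accepted. For this polynomial, the arguments of $\chi$ in (2.6) are $\pm Z_i+v_i$ with $v_i\in[u,2u]$. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$,

$$\mathbb P\{\zeta_Q^\pm(P_I^\circ)\le\beta_\tau\}\le\beta_\tau\exp\{-n2^{-j}\gamma_u(\chi)/K\}.$$

For an informative triple, the block is therefore missed with probability at most $2K/\beta_\tau\le T/\beta_\tau$.

These events do not involve $g_{8u}$, and they are independent across blocks. The probability of $m$ or more false blocks is at most

$$\binom{2^j}{m}\Big(\frac T{\beta_\tau}\Big)^m\le\Big(\frac{eT2^j}{m\beta_\tau}\Big)^m=n^{-2s-4}\Pi_u(\chi).$$

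The same bound holds for missed blocks if $\tau$ is informative. There are $O(\ln n)$ scales and at most $2n$ pairs $(j,m)$. Thus, outside an event of probability $O(n^{-2s-2})$, at every scale every triple has fewer than $m$ false blocks, and every informative triple has fewer than $m$ missed blocks. Since $|\hat f|\le124n$, the exceptional event contributes $O(n^{-2s})$ to the risk. We now work outside it.

*One refinement.* Put $\epsilon_u=D_{12u}(g_u,f)$, so that $\epsilon_{8n}=0$. Call a block *lost* if $|g_{8u}-f|>96u$ on more than a quarter of it. At any level, the lost blocks have total length at most $4\epsilon_{8u}$.

Let $I$ be smooth and not lost. Then $P_I^\circ$ is a candidate. Moreover, every candidate $P$ satisfies $|P-P_I|\le194u$ on at least a quarter of $I$, so $\|P-P_I\|_I\le16^{s+1}u$ by (A.1). With $B_j=b_j(u)+4\epsilon_{8u}$, it follows that

$$D_{4u}(g_\tau,f)\le V_\tau+B_j\quad\text{for every }\tau,\tag{A.4}$$

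$$V_\tau\le2(m-1)2^{-j}+B_j\quad\text{for informative }\tau.\tag{A.5}$$

Fix an informative $\tau$. As $B_j$ is nonincreasing, (A.4) gives

$$\operatorname{crit}(\hat\tau)\le\operatorname{crit}(\tau)\le3V_\tau+2B_j.$$

If the level of $\hat\tau$ is at least $j$, then $V_{\hat\tau}\le\operatorname{crit}(\hat\tau)$ and (A.4) give $\epsilon_u\le3V_\tau+3B_j$. Otherwise $D_{8u}(g_{\hat\tau},g_\tau)\le\operatorname{crit}(\hat\tau)+V_\tau$, and (A.4) gives $\epsilon_u\le5V_\tau+3B_j$. By (A.5) and the trivial bound $\epsilon_u\le1$,

$$\epsilon_u\le10\epsilon_u^*+32\epsilon_{8u}.$$

Multiply by $u^2$ and sum. Since $32/8^2=1/2$, we obtain $\sum u^2\epsilon_u\le20\sum u^2\epsilon_u^*$.

*Combining the scales.* Fix $t$. Let $u$ be the largest scale with $|g_u(t)-f(t)|>12u$. The terms of (2.8) at larger scales are all kept, and they sum to $g_{8u}(t)$. Hence

$$|\hat f(t)-f(t)|\le96u+\tfrac87\,108u\le220u.$$

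If there is no such scale, then $|\hat f(t)-f(t)|\le96n^{-s}$. Therefore $\|\hat f-f\|_2^2\le220^2\sum u^2\epsilon_u+96^2n^{-2s}$. ∎

### A.2. Gains and costs of the scores

**Proof of Lemma 1.** Translation is continuous in $L^2$, so $h$ is continuous. The function $\sqrt\mu$ is a mixture of indicators of centered intervals. The overlap of two such intervals does not increase as one is shifted, so $h$ is nondecreasing. The triangle inequality gives $0<h(1)\le\lceil1/t\rceil^2h(t)$, which is the quadratic lower bound.

If $\mu$ is Lipschitz near zero, then it is bounded and $\sqrt\mu$ is Lipschitz near zero. Put $\Delta(x)=\sqrt{\mu(x)}-\sqrt{\mu(x+t)}$. Then $\Delta\ge0$ on $[0,\infty)$ and $h(t)=2\int_{-t/2}^\infty\Delta^2$. For an integer $M\ge1$ with $Mt$ small,

$$h(Mt)\ge2\int_0^\infty\Big(\sum_{i<M}\Delta(x+it)\Big)^2dx\ge2M\int_{Mt}^\infty\Delta^2\ge M\{h(t)-CMt^3\}.$$

Since $h(t)\ge ct^2$, the last expression is at least $Mh(t)/2$ when $Mt\le t_0$, for a small fixed $t_0$. Monotonicity extends the bound to real $\lambda\ge1$. ∎

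**Lemma 3.** (i) *If $u\ge C/n$, some constant sequence in $\mathcal X$ has gain at least $c\min(u^2,1)$ and cost $O(\ln n)$.*

(ii) *For any set $S$ of positive integers, the score $\chi_k=a_k\mathbf 1\{k\in S\}$ has gain at least $\frac1{32}\sum_{k\in S}\mu_{k-1}w_k^2$.*

(iii) *The score $\chi^{\mu,u}$ has gain at least $G(u)/64$. It belongs to $\mathcal X$ if $G(u)\ge32/n$.*

**Proof of Lemma 3.** (i) By (A1), $F=\mathbb P(|Z|<u)\ge c\min(u,1)$. Also $E\operatorname{sign}(Z+v)\ge F$ for $v\ge u$. Take the constant value to be the power of two $a\in(F/8,F/4]$. The gain is at least $aF-2a^2\ge F^2/16$, and the cost is bounded through $\Pi^{(1)}$.

(ii) Fix $v\in[u,2u]$ and $k\in S$ with $w_k>0$. Let $\pi^+$ and $\pi^-$ be the probabilities that $Z+v$ lies in $[ku,(k+1)u)$ and in its mirror image. Under (A1), the probability of an interval of length $u$ is nonincreasing in the distance of its center from zero. Hence $\pi^+\ge\mu_{k-1}$ and $\pi^-\le\mu_k$, so that $\pi^+-\pi^-\ge w_k\pi^+$. The index $k$ contributes

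$$a_k(\pi^+-\pi^-)-2a_k^2(\pi^++\pi^-)\ge\pi^+a_k(w_k-4a_k)\ge\mu_{k-1}w_k^2/32.$$

(iii) Write $G=G(u)$, $x_k=\sqrt{\mu_k/\mu_0}$ and $y_k=x_{k-1}-x_k$. Then

$$\sum_{k\ge1}y_k=1,\qquad y_k\le w_kx_{k-1}\le2y_k,\qquad G=\mu_0\sum_{k\ge1}(w_kx_{k-1})^2.\tag{A.6}$$

An index deleted in (2.3) has $w_kx_{k-1}\le G/(4\mu_0)$. By (A.6), such indices contribute at most $G/2$ to $G$, so (ii) gives the gain.

A retained index has $a_k\ge G/32$ and $\mu_{k-1}\ge G^2/32$, because $\mu_0\le1/2$ and $a_k\le1/8$. Since $k\mu_{k-1}\le1/2$, it also has $k\le16/G^2$. These bounds give membership in $\mathcal X$. ∎

**Lemma 4.** *Assume* (A2). *There is $u_1\in(0,1]$ such that $G(u)\ge ch(u)$ for $u\le u_1$. If also $u\in U$ and $G(u)\ge32/n$, the cost $\ell$ of $\chi^{\mu,u}$ satisfies*

(a) *$\ell\le C\ln n$ if $\eta=\mu$;*

(b) *$\ell\le C(\ln n)^2$ under* (A3);

(c) *$\ell\le C\ln n+Ch(u)^{-1/2}$ in all cases.*

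**Proof of Lemma 4.** Let $\bar\mu$ be the histogram of $\mu$ on the grid $u\mathbb Z$. Then

$$\|\sqrt{\bar\mu(\cdot+u)}-\sqrt{\bar\mu}\|_2^2=2\sum_{k\ge1}(\sqrt{\mu_{k-1}}-\sqrt{\mu_k})^2\le2G(u).$$

For $x$ in a grid interval $Q$, the triangle inequality in $L^2(Q,dy/u)$ gives

$$(\sqrt{\mu(x)}-\sqrt{\bar\mu(x)})^2\le u^{-1}\int_Q(\sqrt{\mu(x)}-\sqrt{\mu(y)})^2dy.$$

Hence $\|\sqrt\mu-\sqrt{\bar\mu}\|_2^2\le u^{-1}\int_{-u}^uh(|v|)dv\le2h(u)$. For each integer $M\ge1$, it follows that

$$\sqrt{h(Mu)}\le M\sqrt{2G(u)}+2\sqrt{2h(u)}.$$

By (A2), we can fix $M$ so that $h(Mu)\ge16h(u)$ for all small $u$. Then $G(u)\ge h(u)/(2M^2)$.

(a) This follows from the component $\Pi^{(3)}$.

(b) The ratio $\mu_k/\mu_{k-1}$ is a weighted average of $\mu(x+u)/\mu(x)$ over $((k-1)u,ku)$. The latter ratio is monotone while $x$ and $x+u$ stay in one interval of (A3) on which $\mu>0$. Each endpoint of these intervals affects at most two indices. So the positive integers split into a bounded number of runs on which $a_k$ is monotone.

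Each run splits into at most $J+1$ stretches on which $a_k$ is constant or is below $1/n$. Within a stretch the retained indices form an initial segment, possibly empty, because $\mu_{k-1}$ is nonincreasing. Thus $D(\chi^{\mu,u})\le CJ$, and $\Pi^{(1)}$ gives the bound.

(c) We use $\Pi^{(2)}$. Here $\mu_0\asymp u$ and $G\ge cu^2$. The smallest nonzero entry is at least $G/(64\mu_0)$, so

$$2/\chi_*\le Cu/G\le CG^{-1/2}.$$

For a retained index, (A.6) and $k\mu_{k-1}\le1/2$ give

$$uy_k\ge cG\ge cu^2,\qquad a_k\le y_k/x_{k-1},\qquad 1+ku\le Cx_{k-1}^{-2}.$$

Therefore

$$\ln\frac{a_k(1+ku)^2}{u}\le\ln\frac{Cy_k}{u\,x_{k-1}^5}\le C\Big(\frac{y_k}{u\,x_{k-1}}\Big)^{1/2}\le CG^{-1/2}\,y_kx_{k-1}^{-1/2}.$$

The sum of $y_kx_{k-1}^{-1/2}$ over retained indices is at most $\int_0^1x^{-1/2}dx=2$. Hence $-\ln\Pi^{(2)}(\chi^{\mu,u})\le\ln J+CG^{-1/2}$. ∎

### A.3. Proofs of the main results

**Lemma 5.** *For each $f\in B^r_{p,q}(A)$ with $p<\infty$, there are numbers $A_j\ge0$ with $\|(A_j)\|_q\le C$ such that*

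$$b_j(u)\le(A_j2^{-jr}/u)^p,\qquad b_j(u)=0\ \text{ if }u\ge C2^{-jr'}.\tag{A.7}$$

*For each fixed $u_1>0$ and all large $n$, we have $\epsilon_u^*=0$ for all scales $u\ge u_1$, uniformly over the ball.*

**Proof of Lemma 5.** Let $f_l$ be the part of the wavelet series at level $l$, counting the scaling part as level $L-1$. Put $c_l=2^{l(r'+1/2)}\|\theta_{l\cdot}\|_p$. The supports at a given level have bounded overlap.

If $l\ge j$, each wavelet meets a bounded number of blocks of level $j$. Hence $(\sum_I\|f_l\|_I^p)^{1/p}\le Cc_l2^{-lr'}$.

If $l<j$, the Taylor remainder of $f_l$ on $I$ is at most $C2^{(l-j)s}2^{l/2}\max|\theta_{lk}|$, where the maximum is over the wavelets meeting $I$. Each wavelet meets at most $C2^{j-l}$ blocks. Adding the two ranges gives

$$\Big(\sum_Ie_I^p\Big)^{1/p}\le C2^{-jr'}\Big(\sum_{l\ge j}2^{-(l-j)r'}c_l+\sum_{l<j}2^{-(j-l)(s-r)}c_l\Big).$$

By Young's inequality, the expression in parentheses has bounded $\ell^q$ norm in $j$. Counting the blocks with $e_I>u/4$ gives (A.7).

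For $u\ge u_1$, take $m=1$, $j=\lfloor J/2\rfloor$ and the score of Lemma 3(i). This triple is informative, and $b_j(u)=0$, for all large $n$. ∎

**Lemma 6.** *Let $\alpha>0$ satisfy $p(1+\alpha r)>2$, and let $\delta=N^{-r}$ with $n^c\le N\le n$. Fix $u_1>0$. Suppose that for each $u\in U\cap[\delta,u_1]$ there is a score in $\mathcal X$, with gain $\gamma_u$ and cost $\ell_u$, such that $n\gamma_u\ge cN(u/\delta)^\alpha$. Then*

$$R_n(\hat f,\mu)\le C\delta^2+C\sum_{u\in U\cap[\delta,u_1]}\frac{u^2\ell_u}{n\gamma_u}\,\mathbf 1\{\ell_u>(\ln n)^3\}.\tag{A.8}$$

**Proof of Lemma 6.** If $p=\infty$, embed the ball in one with a finite index larger than $\max(2,1/r)$. We may thus assume that $p<\infty$. Choose $0<\rho<\alpha$ and $0<\varepsilon\le1$ with $p(1+\rho r)\ge2+\varepsilon$. Write $\lambda=u/\delta$, and let $\lambda_0$ be a large constant.

In Lemma 2, the scales with $\lambda<\lambda_0$ contribute $O(\delta^2)$. By Lemma 5, those above $u_1$ contribute nothing. For any other scale, choose $j$ with $N\lambda^\rho\le2^j<2N\lambda^\rho$. Then

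$$X:=n2^{-j}\gamma_u\ge c\lambda^{\alpha-\rho}\ge4K\ln(eT\lambda^3).$$

In particular $2^j\le n/K$, so this level is allowed. By (A.7), $b_j(u)\le C\lambda^{-2-\varepsilon}$. Put

$$z=\lambda^{-2-\varepsilon}+\frac{4K\ell_u}{n\gamma_u}\mathbf 1\{X<4K\ell_u\}.$$

If $z\le1$, take $m=\lceil2^jz\rceil$. Then $2^j/m\le\lambda^3$ and $mX\ge4K\ell_u$, so (A.2) holds. Hence

$$\epsilon_u^*\le z+C\lambda^{-2-\varepsilon},$$

and this inequality is trivial if $z>1$.

The terms $u^2\lambda^{-2-\varepsilon}$ sum to $O(\delta^2)$. If $X<4K\ell_u$ and $\ell_u\le(\ln n)^3$, then $\lambda\le(\ln n)^C$. The terms $u^2\ell_u/(n\gamma_u)$ at these scales sum to at most $\delta^2(\ln n)^C/N=o(\delta^2)$. The remaining terms appear in (A.8). ∎

The next lemma is Assouad's method (Tsybakov (2009)). For $L\le j\le J$, let $\mathcal F_j\subset B^r_{p,q}(A)$ consist of the functions $A2^{-j(r+1/2)}\sum_k\pm\psi_{jk}$. Changing one sign shifts at most $Cn2^{-j}$ observations, each by at most $C2^{-jr}$. Write $H$ for the $L^2$ distance between square roots of densities.

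**Lemma 7.** *Let the error vector have any joint density. Suppose that $H^2\le1/4$ for the laws of the data under any two members of $\mathcal F_j$ that differ in one sign. Then, under the uniform prior on $\mathcal F_j$, the level-$j$ coefficients of any estimator have an expected proportion of wrong signs of at least $1/4$. The loss is at least $A^22^{-2jr}$ times the proportion of wrong signs.*

**Proof of Lemma 7.** Total variation is at most $H\le1/2$. Given the other signs, each sign is therefore missed with probability at least $1/4$. Each wrong sign adds at least $A^22^{-j(2r+1)}$ to the loss. ∎

For independent errors we obtain the following consequence. If $\delta\to0$, $\delta^{-1/r}=o(n)$ and $nh(\delta)=O(\delta^{-1/r})$, then

$$R_n^*(\mu)\ge c\delta^2.\tag{A.9}$$

Indeed, choose $2^j$ between $C_1\delta^{-1/r}$ and $2C_1\delta^{-1/r}$, with $C_1$ large. The shifts are then at most $\delta$. By Lemma 1 and subadditivity of $H^2$ over products, $H^2\le Cn2^{-j}h(\delta)\le1/4$.

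**Proof of Theorem 1.** (i) Apply Lemma 6 with $\alpha=2$, $\delta=n^{-r/(2r+1)}$ and the scores of Lemma 3(i). The sum in (A.8) vanishes.

(ii) Put $\delta=\delta_n$ and $N=\delta^{-1/r}=nh(\delta)$. Lemma 1 gives $\delta\to0$, $N=o(n)$ and $N\ge cn^{1/(2r+1)}$. Thus (A.9) gives the lower bound.

For $\delta\le u\le u_1$, with $u_1$ small, Lemma 4 and (A2) give

$$nG(u)\ge cnh(u)\ge cNu/\delta.$$

By Lemma 3(iii), $\chi^{\mu,u}$ lies in $\mathcal X$ and has gain at least $ch(u)$. Since $p(1+r)>p+1\ge2$, Lemma 6 applies with $\alpha=1$.

In cases (a) and (b), the sum in (A.8) vanishes by Lemma 4. Case (a) also shows that $R_n^*(\mu)\le C\delta^2$ whenever (A2) holds.

For case (c), put $z=\delta/h(\delta)$. We have both $h(u)\ge cu/z$ and $h(u)\ge cu^2$. By Lemma 4(c), the sum in (A.8) is at most

$$\frac Cn\sum_u\frac{u^2}{h(u)^{3/2}}\le\frac Cn\sum_u\min(z^{3/2}u^{1/2},u^{-1})\le\frac{Cz}n=C\delta^{1+1/r}.$$

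The last inequality follows by splitting the geometric sum at $u=1/z$. For $r\le1$, the bound is $O(\delta^2)$. ∎

**Proof of Theorem 2.** *A score with two jumps.* By (A4), there is a fixed $M$ such that $\mu_M\le\mu_0/2$ for all small $u$, and $\mu_0\asymp u^\alpha$. Some $k\le M$ then has $\mu_{k-1}-\mu_k\ge\mu_0/(2M)$, and hence $w_k\ge1/(2M)$. Lemma 3(ii) with $S=\{k\}$ gives a score in $\mathcal X$ with gain at least $cu^\alpha$ and cost $O(\ln n)$, for all $u\le u_1$.

*The dense regime.* Take $\delta=n^{-r/(1+\alpha r)}$. Lemma 6 gives the upper bound. The lower bound follows from (A.9), because

$$h(t)\le\|\mu(\cdot+t)-\mu\|_1=2\,\mathbb P(|Z|\le t/2)\le Ct^\alpha.$$

*Upper bounds in the other regimes.* Put

$$\nu=n/\ln n,\qquad u_-=\nu^{-r/(1+\alpha r)},\qquad u_+=\nu^{-r'/(1+\alpha r')}.$$

For $u_-\le u\le u_1$, take $m=1$ and the largest $j=j(u)$ with $2^j\le c_1\nu u^\alpha$. If $c_1$ is small, this triple is informative. By (A.7), $\epsilon_u^*=0$ for $u>Cu_+$. Lemmas 2 and 5 therefore give

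$$E\|\hat f-f\|_2^2\le Cu_-^2+C\nu^{-rp}\sum_{u_-\le u\le Cu_+}A_{j(u)}^p\,u^{2-p(1+\alpha r)}.$$

Note that $u_-^2=\nu^{-rp}u_-^{2-p(1+\alpha r)}$. If $p(1+\alpha r)<2$, the right side is at most

$$C\nu^{-rp}u_+^{2-p(1+\alpha r)}=C\nu^{-(2r'+1)/(1+\alpha r')}.$$

If $p(1+\alpha r)=2$, each level equals $j(u)$ for a bounded number of scales. Hölder's inequality then gives the bound $C\nu^{-rp}J^{(1-p/q)_+}$, and $rp=2r/(1+\alpha r)$.

*A testing bound.* Fix $x_0>0$ such that the bounds in (A4) hold on $(0,2x_0]$. For small $u$, put

$$W(x)=\ln\frac{\mu(x)}{\mu(|x|+u)}\ge0,\qquad S=\{x:|x|>x_0,\ \mu(x)>2\mu(|x|+u)\}.$$

Then

$$\mathbb P(Z\in S)\le2\int_{|x|>x_0}\{\mu(x)-\mu(|x|+u)\}dx\le Cu.$$

For $|x|\ge u$ outside $S$, the ratio in $W$ is bounded. There $\mu(x)W(x)\le C\{\mu(x)-\mu(|x|+u)\}$, and the right side has integral $C\,\mathbb P(|Z|\le u)$ over the real line. For $|x|<u$, we have $W(x)\le\ln(Cu/|x|)$. Consequently,

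$$E[W(Z)\mathbf 1\{Z\notin S\}]\le Cu^\alpha.$$

Let $\mathbb P_0$ be the law of the error vector. Let $\mathbb P_1,\dots,\mathbb P_M$ be translates of it, each shifting at most $d$ coordinates by at most $u$. Under $\mathbb P_i$, the log likelihood ratio against $\mathbb P_0$ is at most the sum of $W(Z_l)$ over the shifted coordinates. By Markov's inequality, the likelihood ratio exceeds $\sqrt M$ with probability at most $Cdu+Cdu^\alpha/\ln M$. Hence every decision rule $\hat\imath$ satisfies

$$\frac1M\sum_{i=1}^M\mathbb P_i(\hat\imath=i)\le Cdu+\frac{Cdu^\alpha}{\ln M}+\frac1{\sqrt M}.\tag{A.10}$$

*Lower bounds in the other regimes.* Let $j_+$ be the largest integer with $2^{j_+}\le\nu^{1/(1+\alpha r')}$. At selected levels $j\le j_+$, divide the wavelets into $m_j$ groups of equal size $M\ge2^{j_+/2}$. Independently in each group, give one uniformly chosen wavelet the coefficient

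$$\vartheta_j=c_2\,2^{-j/2}(2^j/\nu)^{1/\alpha},$$

and set all other coefficients to zero.

Condition on all groups but one. Then (A.10) applies with $d\le Cn2^{-j}$ and $u=C2^{j/2}\vartheta_j$. Here $du^\alpha\le Cc_2^\alpha\ln n$, $u\le n^{-c}$ and $\ln M\ge c\ln n$. Since $\alpha<1$, we also have $du\to0$. For small $c_2$, the right side of (A.10) is thus at most $1/2$.

The possible coefficient vectors of a group are at mutual distance $\sqrt2\,\vartheta_j$. Taking $\hat\imath$ to be the one nearest to the estimate shows that the group contributes at least $\vartheta_j^2/4$ to the Bayes risk. If the prior is supported by the ball, orthogonality gives

$$R_n^*(\mu)\ge\frac14\sum_jm_j\vartheta_j^2.\tag{A.11}$$

The term of level $j$ in the Besov norm is at most

$$c_2\,m_j^{1/p}\,2^{-(j_+-j)(r'+1/\alpha)}.\tag{A.12}$$

Take $c_2\le A$. First use only $j=j_+$, with $m_j=1$. Then (A.11) gives $c\nu^{-(2r'+1)/(1+\alpha r')}$. This proves the sparse case. On the boundary this exponent equals $rp$, so it also proves the boundary case with $q\le p$.

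On the boundary with $q>p$, we have $p(r'+1/\alpha)=2/\alpha-1$. Use the levels with $\alpha j_+/16\le j_+-j\le\alpha j_+/8$, and let $m_j$ be the largest power of two not exceeding

$$J^{-p/q}\,2^{(j_+-j)(2/\alpha-1)}.$$

For large $n$ we have $1\le m_j\le2^{j_+/4}$, so the groups are large enough. Expression (A.12) is at most $c_2J^{-1/q}$, so the prior is supported by the ball. Finally,

$$m_j\vartheta_j^2\asymp J^{-p/q}\nu^{(p-2)/\alpha}=J^{-p/q}\nu^{-rp}.$$

The number of levels is of order $J$, and (A.11) gives $c\nu^{-rp}J^{1-p/q}$. ∎

**Proof of Proposition 1.** Take $f\in\mathcal F_j$ with $2^j\asymp n^{1/(2r+1)}$, so that $|\theta_{jk}|\asymp n^{-1/2}$. We can write $\sqrt n(d_{jk}-\theta_{jk})=x+S$, where $x$ is deterministic and $S=\sum c_iZ_i$ with $\sum c_i^2=1$.

The variable $S$ is symmetric, with $ES^2=EZ^2$ and $ES^4\le3EZ^4$. The Paley–Zygmund inequality and symmetry give $\mathbb P(|x+S|\ge c)\ge c$, uniformly in $x$. Hence the risk is at least

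$$\sum_kE\min\{\theta_{jk}^2,(d_{jk}-\theta_{jk})^2\}\ge c2^j/n.\qquad∎$$

**Proof of Theorem 3.** *A random density.* Let $\mu^\circ(x)=(3-|x|)/10$ for $|x|\le2$, and $\mu^\circ(x)=e^{2-|x|}/10$ otherwise. For $i\ge1$, divide $(1+2^{-i},1+2^{1-i}]$ into *bins* of length $\omega_i=2^{-(i+1)!}$. Divide each bin of length $\omega$ into $1/\omega$ pieces of length $\omega^2$.

Independently for each bin, draw $\xi$ uniformly from $\{1,\dots,1/(2\omega)\}$. Let $\mu$ agree with $\mu^\circ$ at the ends of the bin. Give it slope $-1/(20\omega)$ on the $\xi$th piece from each end, and slope zero on the other pieces. Extend $\mu$ evenly, and put $\mu=\mu^\circ$ outside the bins and their mirror images.

The two sloping pieces are placed symmetrically, so every bin has the same mass under $\mu$ as under $\mu^\circ$. Thus each realization is an absolutely continuous density in $\mathcal M$ with exponential tails. We use the sample sizes $n=n_i=\omega_i^{-3}$. As $i\to\infty$, both $2^i$ and $1/\omega_{i-1}$ are $n^{o(1)}$.

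*The risk when $\mu$ is known.* Let $2\omega_i^2\le t\le\omega_i/2$. The left sloping piece of a bin of length $\omega_i$ is contained in $[x,x+t]$ for a set of $x$ of measure at least $t/2$. These sets are disjoint for different bins, and on them $\mu(x)-\mu(x+t)\ge\omega_i/20$. There are $2^{-i}/\omega_i$ such bins, so

$$h(t)\ge c2^{-i}\omega_it.$$

Choose $a$ with $1/3<a<2r/(3r+3)$, which is possible because $r>1$. For $t=n^{-a}$ we obtain $nh(t)t^{1/r}\to\infty$, so $\delta_n\le n^{-a}$. By Lemma 1 and Theorem 1(ii), every realization satisfies

$$R_{n_i}^*(\mu)=O(n_i^{-2a}).\tag{A.13}$$

*The information when $\mu$ is unknown.* Let $\bar p(z)=E\prod_{l=1}^n\mu(z_l)$ be the marginal density of the error vector. Let $\bar\mu$ now denote the posterior mean of $\mu$ given $Z_2,\dots,Z_n$. Then

$$\mathcal I_n:=\int\frac{(\partial_1\bar p)^2}{\bar p}=E\int\frac{(\bar\mu')^2}{\bar\mu}.$$

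The region $|x|\notin[1,2]$ contributes a constant. Consider a bin of length $\omega$ together with its mirror image, and let $\pi(\xi)$ be the posterior probabilities of its index. Since $\bar\mu\ge1/10$ there, this pair contributes at most $\frac1{10}E\sum_\xi\pi(\xi)^2$.

Write $\mu^\xi$ for the density on this pair when the index is $\xi$. Let $L_\xi$ be the product of $\mu^\xi(Z_l)/\mu^\circ(Z_l)$ over those $l\ge2$ for which $Z_l$ falls in the pair. Let $\bar L=2\omega\sum_\xi L_\xi$ be the average of the $L_\xi$. The likelihood factorizes over bins, so $\pi(\xi)=2\omega L_\xi/\bar L$.

The bin masses are fixed. Hence the indices and values of the observations in the pair have density $\bar L$ relative to their law under $\mu^\circ$. Writing $E^\circ$ for expectation under $\mu^\circ$, and applying Jensen's inequality to $1/\bar L$, we find

$$E\sum_\xi\pi(\xi)^2=4\omega^2\sum_\xi E^\circ\frac{L_\xi^2}{\bar L}\le2\omega\max_{\xi,\xi'}E^\circ\frac{L_\xi^2}{L_{\xi'}}.$$

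Since $|\mu^\xi-\mu^{\xi'}|\le\omega/10$, integration over the pair gives

$$E^\circ\frac{L_\xi^2}{L_{\xi'}}=\Big(1+\int\frac{(\mu^\xi-\mu^{\xi'})^2}{\mu^{\xi'}}\Big)^{n-1}\le e^{n\omega^3}.$$

A bin with $\omega\le\omega_i$ therefore contributes at most $\omega$ to $\mathcal I_n$, and these lengths sum to at most one. There are at most $1/\omega_{i-1}$ larger bins, each contributing at most $1/10$. Hence $\mathcal I_n\le n^\varepsilon$ for every fixed $\varepsilon>0$ and all large $i$.

The density $\bar p$ has integrable weak derivatives and is locally bounded away from zero. As $\mathcal I_n<\infty$, its square root lies in the Sobolev space $W^{1,2}(\mathbb R^n)$. Also, $\bar p$ is exchangeable and even in each coordinate, so the partial derivatives of $\sqrt{\bar p}$ are orthogonal and have equal norms. For every $v\in\mathbb R^n$,

$$\|\sqrt{\bar p(\cdot-v)}-\sqrt{\bar p}\|_2^2\le\|v\cdot\nabla\sqrt{\bar p}\|_2^2=\tfrac14\|v\|^2\mathcal I_n.\tag{A.14}$$

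*Conclusion.* Take $2^j\asymp n^{(1+2\varepsilon)/(2r+1)}$, with $\varepsilon$ small. A change of one sign in $\mathcal F_j$ gives a shift with $\|v\|^2\le Cn2^{-j(2r+1)}\le Cn^{-2\varepsilon}$. By (A.14), Lemma 7 applies to errors with joint density $\bar p$.

Let $S_i(\mu)\in[0,1]$ be the expected proportion of wrong signs of $\tilde f_{n_i}$, given $\mu$. Then $ES_i(\mu)\ge1/4$ for all large $i$. Fatou's lemma, applied to $1-S_i$, gives $E\limsup_iS_i(\mu)\ge1/4$. Thus one fixed realization has $S_i(\mu)\ge1/8$ for infinitely many $i$. For these $i$,

$$R_{n_i}(\tilde f_{n_i},\mu)\ge c\,n_i^{-2r(1+2\varepsilon)/(2r+1)}.$$

Divide by (A.13). Since

$$\frac{4r}{3(r+1)}-\frac{2r}{2r+1}=\frac{2r(r-1)}{3(r+1)(2r+1)},$$

the numbers $a$ and $\varepsilon$ can be fixed in advance so that $2a-2r(1+2\varepsilon)/(2r+1)>\kappa$. ∎
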